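\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fl}{f_*^{\lambda}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\title{Gradient Boosting Approximates Gaussian\\ Process Inference at a Sharp Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ustimenko, Beliakov and Prokhorenkova related gradient boosting with randomized oblivious trees to Kernel Ridge Regression (KRR) and Gaussian process inference. For the same algorithm, we prove an error bound that holds at every iteration and whose long-run value is optimal in the worst case up to an absolute constant. The squared bias caused by adaptive splits is of order $\beta^{-2}$ in the random strength $\beta$, where the earlier bound had $\beta^{-1}$. It is governed by the scores of the KRR residuals, with no factor depending on tree depth or dimension. Our lower bounds also show that two features of the earlier theorem need correction. As an application, we bound the error of the boosting posterior sampler after finitely many trees. Under the Gaussian process model with a fixed number of tree structures, its bias at a fixed random strength is $O(N^{-1/2})$ predictive standard deviations for $N$ samples.
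\end{abstract}

\section{Introduction}

Gradient-boosted decision trees (GBDT) \citep{friedman} choose their splits by looking at the current residuals, while a kernel method fixes its features in advance. \citet{ubp}, cited below as UBP, connected the two. They considered boosting with learning rate $\epsilon$, shrinkage parameter $\lambda$, and Gumbel noise of scale $\beta$ added to the split scores. They compared the model $f_T$ with the KRR solution $\fl$ for the kernel of uniformly random trees. Their main result (Theorem 3.8 and Corollary 3.9) states that, for large $\beta$, small $\epsilon$, and $T$ beyond a burn-in time $T_1$,
\begin{align}
\E V(f_T,\lambda)&\le O\Big(e^{-O(\epsilon(T-T_1)/N)}+\frac{\lambda^2\epsilon}{N^2}+\epsilon+\frac{\lambda}{\beta N^2}\Big),\label{eq:oldV}\\
\E\|f_T-\fl\|_{L_2}^2&\le O\Big(e^{-O(\epsilon(T-T_1)/N)}+\frac{\lambda^2\epsilon}{N}+N\epsilon+\frac{\lambda}{\beta N}\Big).\label{eq:oldL2}
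\end{align}
Here $N$ is the sample size and $V$ is the excess KRR objective. We know of no later improvement of these bounds; related work is discussed in Appendix~\ref{app:related}.

This paper finds the correct size of the error for the unmodified algorithm (Theorem~\ref{thm:main}). When $\lambda$, the kernel, and the norm of the least squares solution are bounded, the terms $N\epsilon+\lambda/(\beta N)$ in \eqref{eq:oldL2} become $\epsilon+(\lambda/(\beta N))^2$. Moreover, the bound holds at every point, including points far from the data. The last term of \eqref{eq:oldV} becomes $\lambda^3/(\beta^2N^3)$. Any learning rate up to $1/(1+\lambda/N)$ is allowed, while UBP also require $\epsilon\le(1+\lambda)/(8N)$.

We give matching lower bounds (Theorem~\ref{thm:lower}). They show that \eqref{eq:oldV} cannot hold with dimension-free constants. The effect of $\epsilon$ on $V$ grows with the number of tree structures, and convergence can take $N/(\lambda\epsilon)$ iterations rather than $N/\epsilon$. Finally, we obtain a finite-time guarantee for the posterior sampler of UBP (Theorem~\ref{thm:post}).

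The main new tool is Lemma~\ref{lem:tree}: the law of a tree can be far from uniform only if the tree has a large expected score. A large score is in turn paid for by a decrease of the error, so the total effect of adaptivity can be summed along the trajectory.

\section{Background}

We fix inputs $\x=(x_1,\dots,x_N)$ in a feature space $X\subset\R^d$ and labels $\y\in\R^N$. Expectations refer to the randomness of the algorithm unless stated otherwise. On $\R^N$ we use the \emph{normalized} product $\langle u,v\rangle=\frac1N\sum_iu_iv_i$ and its norm $\|\cdot\|$. The Euclidean norm is $\|\cdot\|_2$. Throughout, $\lambda>0$ and
\[
\gamma=\lambda/N .
\]
The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

\subsection{Gradient boosted decision trees}

A tree structure $\nu$ is a partition of $X$ into leaves. Let $\phi_\nu^{(j)}$ be the indicator of leaf $j$, and let $N_\nu^{(j)}$ be the number of training points in it. For the squared loss, a boosting step chooses $\nu$ and adds to the model a multiple of the tree fitted to the residuals $r\in\R^N$:
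\[
S_\nu r=\sum_j\frac{\sum_i\phi_\nu^{(j)}(x_i)r_i}{\max\{N_\nu^{(j)},1\}}\,\phi_\nu^{(j)} .
\]
The map $P_\nu r=(S_\nu r)(\x)$ is the orthogonal projection onto the vectors that are constant on leaves. The \emph{score} of $\nu$ is $D(\nu,r)=\|P_\nu r\|^2$.

\subsection{Gaussian process inference}\label{sec:gp}

Let $\cK$ be a kernel with reproducing kernel Hilbert space (RKHS) $\cH$. Suppose that labels are values of a function drawn from $\mathcal{GP}(0,\sigma^2\cK)$ plus independent $\mathcal N(0,\delta^2)$ noise, and put $\lambda=\delta^2/\sigma^2$. Define
\begin{align*}
\fl(x)&=\cK(x,\x)(\cK(\x,\x)+\lambda I)^{-1}\y,\\
\widetilde\cK(x,x')&=\cK(x,x')-\cK(x,\x)(\cK(\x,\x)+\lambda I)^{-1}\cK(\x,x').
\end{align*}
Given $\y$, the labels at test points $\x'=(x_1',\dots,x_J')$ have the predictive law \citep{rw}
\begin{equation}\label{eq:predictive}
\mathcal N\big(\fl(\x'),\Sigma\big),\qquad \Sigma=\sigma^2\big(\widetilde\cK(\x',\x')+\lambda I\big).
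\end{equation}
The mean $\fl$ minimizes the KRR objective $\frac12\|\y-f(\x)\|^2+\frac\gamma2\|f\|_\cH^2$. This objective is quadratic, so its excess over the minimum is
\[
V(f,\lambda)=\tfrac12\|f-\fl\|_\lambda^2,\qquad\text{where }\ \|h\|_\lambda^2=\|h(\x)\|^2+\gamma\|h\|_\cH^2 .
\]

\section{Evolution of GBDT in RKHS}

\subsection{GBDT algorithm under consideration}

We study Algorithms 1 and 2 of UBP. Each feature has $n$ thresholds, which may depend on $\x$. An oblivious tree of depth $m\le nd$ is a set of $m$ of the $nd$ candidate splits, and it has at most $2^m$ leaves. Let $\cV$ be the set of all $\binom{nd}{m}$ such trees, and let $\pi$ be the uniform distribution on $\cV$.

Given residuals $r$, the splits are chosen one at a time, by maximizing the score plus independent Gumbel noise of scale $\beta>0$. Equivalently, if $\nu'$ has been built so far, an unused split $s$ is added with probability proportional to $\exp\big(D(\nu'\cup\{s\},r)/\beta\big)$. Let $p(\cdot|r)$ be the law of the final tree. Starting from $f_0=0$, the model evolves as
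\begin{equation}\label{eq:alg}
r_\tau=\y-f_\tau(\x),\qquad \nu_\tau\sim p(\cdot|r_\tau),\qquad f_{\tau+1}=(1-\epsilon\gamma)f_\tau+\epsilon S_{\nu_\tau}r_\tau .
\end{equation}

\subsection{Distribution of trees}

UBP (Lemma F.2) bound $p/\pi$ above and below by exponentials in the depth times the excess training error over $\beta$. The following replacement does not involve the depth, and it uses only the scores of the trees actually drawn. See Appendix~\ref{app:tree} for the proof.

\begin{lemma}[Adaptivity is bounded by the score]\label{lem:tree}
Let $r\in\R^N$, $\beta>0$, and $p=p(\cdot|r)$. Then $p(\nu)\le e^{D(\nu,r)/\beta}\pi(\nu)$ for every $\nu\in\cV$, and
\[
\sum_{\nu}\Big(\sqrt{p(\nu)}-\sqrt{\pi(\nu)}\Big)^2\le\KL(p\,\|\,\pi)\le\E_{\nu\sim p}\min\Big\{\frac{D(\nu,r)}{\beta},\ \frac{D(\nu,r)^2}{2\beta^2}\Big\}.
\]
\end{lemma}

\subsection{RKHS structure}

From now on, $\cK$ is the prior kernel of UBP:
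\[
k_\nu(x,x')=\sum_j\frac{N}{\max\{N_\nu^{(j)},1\}}\,\phi_\nu^{(j)}(x)\phi_\nu^{(j)}(x'),\qquad \cK=\E_{\nu\sim\pi}k_\nu .
\]
Its RKHS $\cH$ consists of all ensembles of trees from $\cV$. Put $S=\E_\pi S_\nu=\frac1N\cK(\cdot,\x)$ and $K=\E_\pi P_\nu=\frac1N\cK(\x,\x)$, so that $0\preceq K\preceq I$. The labels enter our main bound through two numbers.

\begin{definition}
Let $r_*=\y-\fl(\x)$. The \emph{penalty} and the \emph{largest residual score} of the KRR solution are
\[
\ell=\gamma\|\fl\|_\cH^2,\qquad D_*=\max_{\nu\in\cV}D(\nu,r_*).
\]
\end{definition}

\begin{lemma}\label{lem:scales}
Let $f_*$ be the least squares solution of minimal norm in $\cH$. Then $\gamma\ell=\E_\pi D(\nu,r_*)\le D_*$ and $\ell+D_*\le\gamma\|f_*\|_\cH^2$.
\end{lemma}

The next definition lets us treat several measures of error at once.

\begin{definition}
Let $\kappa\ge1$. A seminorm $|\cdot|$ on $\cH$, induced by a positive semidefinite bilinear form, is \emph{$\kappa$-admissible} if $|h|\le\|h\|_\lambda$ and $|S_\nu v|^2\le\kappa\|v\|^2$ for all $h\in\cH$, $\nu\in\cV$, and $v\in\R^N$.
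\end{definition}

\begin{lemma}\label{lem:adm}
The following seminorms are admissible:
\begin{itemize}
\item[(a)] $|h|=\|h(\x)\|$, with $\kappa=1$;
\item[(b)] $|h|=\|h\|_\lambda$, with $\kappa=1+\gamma|\cV|$;
\item[(c)] $|h|^2=\gamma\,h(\x')^\top\big(\widetilde\cK(\x',\x')+\lambda I\big)^{-1}h(\x')$ for any $J$ test points $\x'$, with $\kappa=J$.
\end{itemize}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:rkhs}.

\subsection{Convergence to KRR}

Write
\[
\epsilon_T=\epsilon+(1+1/\gamma)^2e^{-\epsilon\gamma T/8}.
\]
Thus $\epsilon_T\le2\epsilon$ once $T\ge\frac{8}{\epsilon\gamma}\log\frac{(1+1/\gamma)^2}{\epsilon}$. The main theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Assume that $\beta>0$ and
\begin{equation}\label{eq:hyp}
0<\epsilon\le\frac1{1+\gamma},\qquad \beta\ge10^4\max\{\ell,D_*\}.
\end{equation}
Then, for every $\kappa$-admissible seminorm and every $T\ge0$,
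\begin{equation}\label{eq:main}
\E|f_T-\fl|^2\le C\ell\Big(\kappa\,\epsilon_T+\frac{D_*^2}{\beta^2}\Big).
\end{equation}
In particular, $\E V(f_T,\lambda)\le C\ell\big((1+\gamma|\cV|)\,\epsilon_T+D_*^2/\beta^2\big)$.
\end{theorem}

Taking $J=1$ in Lemma~\ref{lem:adm}(c) gives a dimension-free bound.

\begin{corollary}[Pointwise convergence]\label{cor:point}
Under \eqref{eq:hyp}, for every $x\in X$ and $T\ge0$,
\[
\E\big(f_T(x)-\fl(x)\big)^2\le C\big(\lambda+\widetilde\cK(x,x)\big)\,\|\fl\|_\cH^2\Big(\epsilon_T+\frac{D_*^2}{\beta^2}\Big).
\]
\end{corollary}

On the training set, a spectral gap gives faster convergence.

\begin{proposition}\label{prop:gap}
Let $\mu$ be the smallest positive eigenvalue of $K$, and let $\omega=\max\{\gamma,\ \mu/(2+40\|\y\|^2/\beta)\}$. Under \eqref{eq:hyp},
\[
\E\|f_T(\x)-\fl(\x)\|^2\le\|\y\|^2e^{-\epsilon\omega T/4}+\frac{4\gamma\ell}{\omega}\Big(24\epsilon+1000\frac{D_*^2}{\beta^2}\Big).
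\]
\end{proposition}

\paragraph{Comparison with UBP}
The constants in \eqref{eq:oldV} and \eqref{eq:oldL2} absorb $\max_x\cK(x,x)$ and a bound on $\|f_*\|_\cH$. Take these quantities and $\lambda$ to be bounded. Integrating Corollary~\ref{cor:point} against any probability measure $\rho$ on $X$ and using Lemma~\ref{lem:scales}, we get
\[
\E\|f_T-\fl\|_{L_2(\rho)}^2=O\Big(\epsilon_T+\frac{\lambda^2}{\beta^2N^2}\Big).
\]
Likewise, the bias term for $V$ is $\ell D_*^2/\beta^2=O(\lambda^3/(\beta^2N^3))$.

The hypotheses in Appendix G of UBP imply $\beta\ge8m\lambda\|f_*(\x)\|^2\exp(m\|f_*(\x)\|^2/\beta)$, and their proof uses $\mu\ge1/N$. When $\mu\ge1/N$, we have $\gamma\|f_*\|_\cH^2\le\lambda\|f_*(\x)\|^2$, so their hypotheses imply \eqref{eq:hyp} up to the numerical constant.

Our bound on $V$ is larger than \eqref{eq:oldV} in two respects. It contains the factor $\gamma|\cV|$, and its transient decays at rate $\epsilon\lambda/N$ instead of $\epsilon/N$. Section~\ref{sec:examples} shows that both are unavoidable.

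\section{Gaussian inference}

UBP turn boosting into a posterior sampler by the sample-then-optimize method \citep{matthews}. Their Theorem 4.2 identifies the limit of boosting with the KRR solution. For fixed $\epsilon$ and $\beta$ this is only an approximation, as Theorem~\ref{thm:lower} shows, and we now bound its error. Fix $\sigma,\delta>0$ with $\lambda=\delta^2/\sigma^2$, and fix $J\ge1$ test points $\x'$. The proofs are in Appendix~\ref{app:gp}.

\subsection{Prior sampling}

Algorithm 3 of UBP draws $T_0$ independent trees from $\pi$. It gives leaf $j$ of tree $\nu$ an independent $\mathcal N(0,N/\max\{N_\nu^{(j)},1\})$ value. Its output $h_{T_0}$ is the sum of these trees divided by $\sqrt{T_0}$. With independent standard Gaussian vectors $\zeta$ and $\zeta'$, put
\[
g=\sigma h_{T_0}(\x)+\delta\zeta,\qquad g'=\sigma h_{T_0}(\x')+\delta\zeta' .
\]

\begin{lemma}\label{lem:prior}
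The total variation distance between the law of $(g,g')$ and the centered Gaussian law with the same covariance is at most
\[
\Delta_0=2\sqrt{\frac{(N+J)(J+1)}{\gamma T_0}} .
\]
\end{lemma}

\subsection{Posterior sampling}

Algorithm 4 of UBP runs \eqref{eq:alg} on the labels $\y-g$ and returns $\sigma h_{T_0}+f_T$. Adding observation noise gives the predictive sample $\widehat\y'=g'+f_T(\x')$. We compare it with a vector $\y'$ of law \eqref{eq:predictive}, in units of the predictive spread:
\[
\dist(\widehat\y',\y')=\inf_{\text{couplings}}\E\min\big\{1,\ \|\Sigma^{-1/2}(\widehat\y'-\y')\|_2\big\}.
\]
Let $N_{\rm eff}=1+\tr\big(K(K+\gamma I)^{-1}\big)\le N+1$ and $m_\cV=2^m+\log|\cV|$.

\begin{theorem}\label{thm:post}
Put $\ell_+=\ell+\delta^2N_{\rm eff}/N$ and $D_+=D_*+\delta^2m_\cV/N$. If $0<\epsilon\le1/(1+\gamma)$ and $\beta\ge10^6\max\{\ell_+,D_+\}$, then
\[
\dist(\widehat\y',\y')\le\Delta_0+C\,\frac{\sqrt{N\ell_+}}{\delta}\Big(\sqrt{J\epsilon_T}+\frac{D_+}{\beta}\Big).
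\]
If instead $\y$ is drawn from the model of Section~\ref{sec:gp} and $\beta\ge10^6\delta^2\max\{N_{\rm eff},m_\cV\}/N$, then for the same range of $\epsilon$,
\[
\E_\y\dist(\widehat\y',\y')\le\Delta_0+C\sqrt{N_{\rm eff}}\Big(\sqrt{J\epsilon_T}+\frac{\delta^2m_\cV}{\beta N}\Big).
\]
\end{theorem}

The terms $\Delta_0$ and $\epsilon_T$ can be made arbitrarily small by using more trees and a smaller learning rate. In the second bound, the remaining term is $O(\delta^2m_\cV/(\beta\sqrt N))$, uniformly in the number and location of the test points. So if $m_\cV=o(\sqrt N)$, a fixed random strength $\beta\ge C\delta^2$ suffices for asymptotically exact inference.

\section{Examples}\label{sec:examples}

The examples in this section show that Theorem~\ref{thm:main} is sharp. The proofs are in Appendix~\ref{app:examples}.

\paragraph{Repeated features}
Let $X=\{-1,1\}^d$ and $m=n=1$, with all thresholds at $0$, so that $|\cV|=d$. Let $v_0,\dots,v_L\in\{-1,1\}^N$ be orthogonal to each other and to the constant vector. Such vectors exist whenever $N\ge L+2$ is a power of two. On the training set, let $k$ features equal $v_j$ for each $j=1,\dots,L$, and let the other $d-kL$ features equal $v_0$. Take $\y=R(v_1+\dots+v_L)$ with $R>0$, and put $\mu=k/d$. Then
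\begin{equation}\label{eq:family}
D_*=\Big(\frac{\gamma R}{\gamma+\mu}\Big)^2,\qquad \ell=\frac{L\mu}{\gamma}D_* .
\end{equation}
The parameters $R$, $L\mu$, and $d$ allow us to vary $D_*$, $\ell$, and $|\cV|$ separately.

\begin{theorem}\label{thm:lower}
Let $k\ge2$, $\mu\le\gamma/10$, $L\mu\le1/20$, $\beta\ge R^2$, and $0<\epsilon\le1/(1+\gamma)$. Then:
\begin{itemize}
\item[(a)] $\liminf_{T\to\infty}\E V(f_T,\lambda)\ge c\,\ell\big((1+\gamma|\cV|)\epsilon+D_*^2/\beta^2\big)$;
\item[(b)] $\liminf_{T\to\infty}\E\|f_T(\x)-\fl(\x)\|^2\ge c\,\ell\big(\epsilon+(\mu/\gamma)D_*^2/\beta^2\big)$;
\item[(c)] $\E V(f_T,\lambda)\ge0.08\,\ell$ for all $T\le1/(6\epsilon\gamma)$.
\end{itemize}
\end{theorem}

Part (a) matches Theorem~\ref{thm:main} for $V$. Part (b) with $\mu=\gamma/10$ matches it for the training error. Part (c) shows that the number of iterations is right up to a logarithm.

\paragraph{Consequence for the earlier bound}
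Take $N=4$, $L=R=1$, $\beta=8$, $\epsilon=1/32$, and $\mu=\gamma/10$, with $\lambda$ small and rational. The hypotheses of the explicit form of \eqref{eq:oldV}, given in Appendix G of UBP, are then satisfied. That statement gives $\E V(f_T,\lambda)=O(\lambda)$ for all $T\ge T_1=O(\log(1/\lambda))$, uniformly in $d$.

However, $\ell=10/121$ here. By (c), the error exceeds $0.006$ for all $T\le21/\lambda$. By (a), its long-run value is unbounded in $d$. Two steps of the earlier proof fail on this example: $K$ has a positive eigenvalue below $1/N$, and the iterates leave the span of the functions $\cK(\cdot,x_i)$.

\paragraph{Small random strength}
Neither $\ell$ nor $D_*$ can be removed from the condition on $\beta$.

\begin{proposition}\label{prop:necessary}
There is a sequence of problems with $\ell/\beta\to0$ and $D_*/\beta=O(\log|\cV|)$, and another with $D_*/\beta\to0$ and $\ell/\beta=O(\log|\cV|)$, such that on neither sequence does \eqref{eq:main} hold for all $\epsilon\le1/(1+\gamma)$ and $T$ with a fixed constant $C$.
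\end{proposition}

\section{Conclusion}

The long-run squared distance between randomized boosting and KRR has two parts. One is proportional to $\epsilon\ell$ and comes from the randomness of the trees. The other is $\ell D_*^2/\beta^2$ and comes from adaptive splits. Both are sharp in the worst case, and they yield a quantitative guarantee for posterior sampling.

We have not optimized the numerical constants, and the lower bounds use specially constructed datasets. The behavior for $\beta$ below the threshold in \eqref{eq:hyp}, including greedy trees, remains to be described. So do off-sample predictions after far fewer than $N/(\lambda\epsilon)$ iterations, which is the usual regime when $\lambda$ is very small.

\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

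\bibitem[D\'efossez and Bach(2014)]{db}
A.~D\'efossez and F.~Bach. Constant step size least-mean-square: bias-variance trade-offs and optimal sampling distributions. arXiv:1412.0156, 2014.

\bibitem[Dombry and Duchamps(2021)]{dd21}
C.~Dombry and J.-J.~Duchamps. Infinitesimal gradient boosting. arXiv:2104.13208, 2021.

\bibitem[Dombry and Duchamps(2022)]{dd22}
C.~Dombry and J.-J.~Duchamps. A large sample theory for infinitesimal gradient boosting. arXiv:2210.00736, 2022.

\bibitem[Dombry and Duchamps(2026)]{dd26}
C.~Dombry and J.-J.~Duchamps. A functional central limit theorem for kernel gradient flow and infinitesimal gradient boosting. arXiv:2606.25494, 2026.

\bibitem[Drusvyatskiy and Xiao(2020)]{dx}
D.~Drusvyatskiy and L.~Xiao. Stochastic optimization with decision-dependent distributions. arXiv:2011.11173, 2020.

\bibitem[Fang et~al.(2025)]{fth}
H.~Fang, K.~Tan, and G.~Hooker. Statistical inference for gradient boosting regression. arXiv:2509.23127, 2025.

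\bibitem[Friedman(2001)]{friedman}
J.~H.~Friedman. Greedy function approximation: a gradient boosting machine. \emph{Annals of Statistics}, 29:1189--1232, 2001.

\bibitem[Garsia(1973)]{garsia}
A.~M.~Garsia. \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, 1973.

\bibitem[Griebel and Oswald(2017)]{go}
M.~Griebel and P.~Oswald. Stochastic subspace correction in Hilbert space. arXiv:1712.02111, 2017.

\bibitem[Kanoh(2026)]{kanoh}
R.~Kanoh. Double descent in gradient boosting decision trees via split-candidate scaling. arXiv:2608.03111, 2026.

\bibitem[Matthews et~al.(2017)]{matthews}
A.~G.~de~G.~Matthews, J.~Hron, R.~E.~Turner, and Z.~Ghahramani. Sample-then-optimize posterior sampling for Bayesian linear models. In \emph{NeurIPS Workshop on Advances in Approximate Bayesian Inference}, 2017.

\bibitem[Rasmussen and Williams(2006)]{rw}
C.~E.~Rasmussen and C.~K.~I.~Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

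\bibitem[Sudjianto and Zhang(2026)]{sz}
A.~Sudjianto and A.~Zhang. Gaussian process covariances for the prediction error of boosted trees. arXiv:2612.48777, 2026.

\bibitem[Tiomoko(2026)]{tiomoko}
M.~Tiomoko. Small steps or many trees? An exact theory of boosting in high dimensions. arXiv:2612.10720, 2026.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Ustimenko et~al.(2023)]{ubp}
A.~Ustimenko, A.~Beliakov, and L.~Prokhorenkova. Gradient boosting performs Gaussian process inference. In \emph{International Conference on Learning Representations}, 2023. arXiv:2206.05608.

\bibitem[Zhou and Hooker(2022)]{zh}
Y.~Zhou and G.~Hooker. Boulevard: regularized stochastic gradient boosted trees and their limiting distribution. \emph{Journal of Machine Learning Research}, 23, 2022.

\end{thebibliography}

\appendix

\section{Notation used in the paper}

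\begin{itemize}
\item $\epsilon$, $\beta$, $\gamma=\lambda/N$: learning rate, random strength, normalized regularization;
\item $\cV$, $\pi$, $p(\cdot|r)$: tree structures, their uniform law, their law given residuals $r$;
\item $S_\nu$, $P_\nu$: the fitted tree as a function and as a vector of training values;
\item $S$, $K$: the averages of $S_\nu$ and $P_\nu$ under $\pi$;
\item $\fl$, $r_*$, $\ell$, $D_*$: the KRR solution, its residuals, its penalty, its largest residual score;
\item $\|\cdot\|$, $\|\cdot\|_\lambda$, $|\cdot|$: normalized norm on $\R^N$, norm of the KRR objective, admissible seminorm.
\end{itemize}

\section{Additional related work}\label{app:related}

The algorithms and kernels studied here, and the idea of comparing $p(\cdot|r)$ with $\pi$, are due to UBP. We use none of their convergence estimates. \citet{kanoh} uses their kernel empirically as a reference for boosting with very large random strength, and observes very small positive eigenvalues.

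\citet{dd21} introduced softmax regression trees. For boosting without shrinkage, they proved convergence to a differential equation as $\epsilon\to0$, with fluctuations of order $\sqrt\epsilon$ on bounded time intervals. We use this type of limit in one example. Their later work \citep{dd22,dd26} develops large-sample theory for the limiting flow.

\citet{zh} and \citet{fth} obtain KRR limits and central limit theorems for Boulevard-type boosting, under assumptions that restrict how tree structures depend on the labels. \citet{sz} give an exact Gaussian representation of boosting forward and backward through fixed trees. \citet{tiomoko} shows that independent random linear learners add a variance proportional to the learning rate. These results do not quantify the bias caused by residual-dependent splits.

For $\beta=\infty$, iteration \eqref{eq:alg} is a stochastic subspace correction method, and \eqref{eq:split} below is the usual norm estimate for a space splitting \citep{go}. Separating the initial error from accumulated noise is standard for constant-step stochastic approximation \citep{db}. Treating state-dependent sampling as a perturbation of fixed sampling appears in \citet{dx}, under an assumed sensitivity bound. Here Lemma~\ref{lem:tree} supplies such a bound in terms of the quantity that the iteration dissipates.

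\section{Kernel ridge regression and RKHS}\label{app:rkhs}

The reproducing property gives $\langle Sv,h\rangle_\cH=\langle v,h(\x)\rangle$. Hence $\|Sv\|_\cH^2=\langle v,Kv\rangle\le\|v\|^2$ and, by duality, $\|h(\x)\|\le\|h\|_\cH$. The operator $\mathcal Mh=\gamma h+Sh(\x)$ is therefore self-adjoint on $\cH$, with spectrum in $[\gamma,1+\gamma]$, and $\|h\|_\lambda^2=\langle h,\mathcal Mh\rangle_\cH$. The formula for $\fl$ reads
\begin{equation}\label{eq:krr}
r_*=\gamma(K+\gamma I)^{-1}\y,\qquad Sr_*=\gamma\fl .
\end{equation}

The kernel $\cK$ has the features $\big(\pi(\nu)N/\max\{N_\nu^{(j)},1\}\big)^{1/2}\phi_\nu^{(j)}$. So $\|h\|_\cH^2$ is the least sum of squared coefficients in an expansion of $h$ in these features. Expanding each $S_\nu v$ in the features of its own tree gives, for any real numbers $t_\nu$,
\begin{equation}\label{eq:split}
\Big\|\sum_\nu t_\nu S_\nu v\Big\|_\cH^2\le\sum_\nu\frac{t_\nu^2}{\pi(\nu)}\|P_\nu v\|^2 .
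\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
By \eqref{eq:krr}, $\gamma\ell=\|Sr_*\|_\cH^2=\langle r_*,Kr_*\rangle=\E_\pi D(\nu,r_*)$. The vector $\y-f_*(\x)$ is orthogonal to $h(\x)$ for every $h\in\cH$. This gives $D_*\le\|f_*(\x)-\fl(\x)\|^2$. Comparing the KRR objective at $\fl$ and at $f_*$, it also gives $\|f_*(\x)-\fl(\x)\|^2+\ell\le\gamma\|f_*\|_\cH^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
Part (a) is immediate, and (b) follows from \eqref{eq:split} with a single term.

For (c), note that $\widetilde\cK(\cdot,x)=\cK(\cdot,x)-S(K+\gamma I)^{-1}\cK(\x,x)$ takes the values $\gamma(K+\gamma I)^{-1}\cK(\x,x)$ on $\x$. Hence $\mathcal M\widetilde\cK(\cdot,x)=\gamma\cK(\cdot,x)$, which means that $\widetilde\cK/\gamma$ is the reproducing kernel for $\|\cdot\|_\lambda$. By Cauchy--Schwarz,
\[
\gamma\big(t^\top h(\x')\big)^2\le\|h\|_\lambda^2\;t^\top\big(\widetilde\cK(\x',\x')+\lambda I\big)t\qquad\text{for all }t\in\R^J.
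\]
Optimizing over $t$ gives $|h|\le\|h\|_\lambda$. Finally, $(S_\nu v)(x)^2\le\max_iv_i^2\le N\|v\|^2$ for every $x$. So $|S_\nu v|^2\le(\gamma/\lambda)JN\|v\|^2=J\|v\|^2$.
\end{proof}

The next lemma describes how kernel gradient descent propagates perturbations.

\begin{lemma}\label{lem:prop}
Let $0<\epsilon\le1/(1+\gamma)$, $Q=I-\epsilon\mathcal M$, and $q=1-\epsilon\gamma/8$. Then:
\begin{itemize}
\item[(a)] $\|Q^jh\|_\lambda\le q^j\|h\|_\lambda$;
\item[(b)] $\big\|\sum_{j\ge0}\epsilon Q^ju_j\big\|_\lambda^2\le\sum_{j\ge0}\epsilon q^j\|u_j\|_\cH^2$ for every finite sequence $u_j\in\cH$;
\item[(c)] $|Q^jS_\nu v|\le3\sqrt\kappa\,q^j\|P_\nu v\|$ for every $\kappa$-admissible seminorm.
\end{itemize}
\end{lemma}

\begin{proof}
Use an orthonormal eigenbasis of $\mathcal M$. Each eigenvalue $z$ satisfies $0\le1-\epsilon z\le q$, which proves (a). Since $\sum_j\epsilon z(1-\epsilon z)^j\le1$, Cauchy--Schwarz gives $z\big(\sum_j\epsilon(1-\epsilon z)^jt_j\big)^2\le\sum_j\epsilon q^jt_j^2$ for real $t_j$. Summing over the basis proves (b).

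For (c), let $\alpha=1-\epsilon\gamma\ge\epsilon$, and let $\psi_j$ be the polynomial $\psi_j(z)=(\alpha^j-(\alpha-\epsilon z)^j)/z$. Since $Qh=\alpha h-\epsilon Sh(\x)$ and $(Su)(\x)=Ku$, the binomial formula gives
\[
Q^jh=\alpha^jh-S\psi_j(K)h(\x).
\]
For $z\in[0,1]$,
\[
0\le(z+\gamma)\psi_j(z)\le\alpha^j+j\epsilon\gamma\alpha^{j-1}\le\tfrac87q^j,
\]
because $q^j\ge\alpha^j+j(q-\alpha)\alpha^{j-1}$ and $q-\alpha=\frac78\epsilon\gamma$. Also,
\[
|Su|^2\le\|Su\|_\lambda^2=\|Ku\|^2+\gamma\langle u,Ku\rangle\le\|(K+\gamma I)u\|^2 .
\]
Thus $|Q^jh|\le q^j\big(|h|+\frac87\|h(\x)\|\big)$. Apply this to $h=S_\nu v=S_\nu P_\nu v$.
\end{proof}

\section{Distribution of trees}\label{app:tree}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
First keep the order of the splits. Let $\nu^i$ consist of the first $i$ splits, and put
\[
\Delta_i=\big(D(\nu^i,r)-D(\nu^{i-1},r)\big)/\beta .
\]
Each split refines the partition, so $\Delta_i\ge0$ and $\sum_i\Delta_i\le D(\nu,r)/\beta$.

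Given the first $i-1$ splits, let $p_i$ be the law of the next one, and let $\pi_i$ be the uniform law on the unused splits. Then $p_i=\pi_ie^{\Delta_i}/Z_i$, where $Z_i=\E_{\pi_i}e^{\Delta_i}\ge1$. Multiplying over $i$ and summing over the orderings of $\nu$ proves the first claim.

Let $\varphi(t)=e^{-t}-1+t$. Since $1/Z_i=\E_{p_i}e^{-\Delta_i}$ and $\log t\le t-1$,
\[
\KL(p_i\|\pi_i)=\E_{p_i}\Delta_i+\log\E_{p_i}e^{-\Delta_i}\le\E_{p_i}\varphi(\Delta_i).
\]
On $[0,\infty)$ the function $\varphi$ is increasing and convex with $\varphi(0)=0$, hence superadditive. By the chain rule, the divergence between the laws of ordered trees is at most
\[
\E_p\sum_i\varphi(\Delta_i)\le\E_p\,\varphi\big(D(\nu,r)/\beta\big).
\]
Forgetting the order cannot increase the divergence, and $\varphi(t)\le\min\{t,t^2/2\}$. The remaining inequality, between the squared Hellinger distance and $\KL$, is standard \citep[Section 2.4]{tsybakov}.
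\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Iterations of gradient boosting}

Put $\eta=10^{-4}$, $\theta=D_*/\beta$, and $G=\gamma\ell$. By \eqref{eq:hyp} and Lemma~\ref{lem:scales},
\[
\theta\le\eta,\qquad \ell\le\eta\beta,\qquad G\le\eta\gamma\beta,\qquad G\le D_* .
\]
Let $\E_\tau$ denote expectation given $\nu_0,\dots,\nu_{\tau-1}$. At step $\tau$, define
\begin{gather*}
p=p(\cdot|r_\tau),\qquad e=r_\tau-r_*=\fl(\x)-f_\tau(\x),\qquad W=\|e\|^2,\\
a_\nu=\|P_\nu e\|^2\le W,\qquad b_\nu=\|P_\nu r_*\|^2\le D_*,\qquad A=\E_pa_\nu,\qquad B=\E_pb_\nu,\\
U=A+\gamma W,\qquad Y=(W-\beta/8)_+,\qquad H^2=\sum_\nu\big(\sqrt{p(\nu)}-\sqrt{\pi(\nu)}\big)^2 .
\end{gather*}
We attach the index $\tau$ when needed. Note that $\E_\pi b_\nu=G$.

\begin{lemma}\label{lem:H}
We have
\[
H^2\le\frac{5A+20\theta G}{\beta},\qquad B\le3G+10\theta A,\qquad\sqrt{\E_\pi a_\nu}\le\sqrt A+H\sqrt W .
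\]
\end{lemma}

\begin{proof}
We have $D(\nu,r_\tau)\le4\max\{a_\nu,b_\nu\}$. In Lemma~\ref{lem:tree}, use the linear bound when $a_\nu\ge b_\nu$ and the quadratic bound otherwise. This gives $H^2\le(4A+8\theta B)/\beta$.

From $p\le2\pi+2(\sqrt p-\sqrt\pi)^2$ we get $B\le2G+2D_*H^2$. Hence $(1-16\theta^2)H^2\le(4A+16\theta G)/\beta$. The first claim follows, and then the second. The third is Minkowski's inequality applied to $\sqrt\pi\le\sqrt p+|\sqrt p-\sqrt\pi|$.
\end{proof}

Write $\nu=\nu_\tau$, $M_\nu=\gamma I+P_\nu$, and $z_\nu=(P_\nu-K)r_*$. By \eqref{eq:alg} and \eqref{eq:krr},
\[
e_{\tau+1}=e-\epsilon(M_\nu e+z_\nu).
\]
We expand the square and use three bounds. First, $\|M_\nu e+z_\nu\|^2\le\frac32\|M_\nu e\|^2+3\|z_\nu\|^2$. Second, $\epsilon\|M_\nu e\|^2\le\langle e,M_\nu e\rangle=\gamma W+a_\nu$, since $0\preceq\epsilon M_\nu\preceq I$. Third, $\|z_\nu\|^2\le2b_\nu+2G$, since $K^2\preceq K$. The result is the pathwise inequality
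\begin{equation}\label{eq:path}
W_{\tau+1}\le W-\frac\epsilon2(\gamma W+a_\nu)-2\epsilon\langle e,z_\nu\rangle+6\epsilon^2(b_\nu+G).
\end{equation}

\subsection{Main lemmas}

The first lemma gives a contraction from every state, even when $p$ is far from $\pi$.

\begin{lemma}\label{lem:W}
Let $\Lambda=\ell(24\epsilon+1000\theta^2)\le25\ell$. Then $\E_\tau W_{\tau+1}\le W-\frac\epsilon4U+\epsilon\gamma\Lambda$.
\end{lemma}

\begin{proof}
Let $\mathcal I=|\E_p\langle e,z_\nu\rangle|=\big|\sum_\nu(p(\nu)-\pi(\nu))\langle P_\nu e,P_\nu r_*\rangle\big|$. Factor $p-\pi=(\sqrt p-\sqrt\pi)(\sqrt p+\sqrt\pi)$. By Cauchy--Schwarz,
\[
\mathcal I\le H\Big(\sqrt{\E_pa_\nu b_\nu}+\sqrt{\E_\pi a_\nu b_\nu}\Big).
\]

Suppose that $A\ge\theta G$. Then $H^2\le25A/\beta$ by Lemma~\ref{lem:H}. Using $\E_pa_\nu b_\nu\le D_*A$ and $\E_\pi a_\nu b_\nu\le\ell\gamma W$, we get
\[
\mathcal I\le5\sqrt\eta\,\big(A+\sqrt{A\gamma W}\big)\le\tfrac1{20}\cdot\tfrac54U=\tfrac1{16}U .
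\]

Suppose that $A<\theta G$. Then $H^2\le25\theta G/\beta\le\gamma$, and so $H\sqrt{D_*}\le5\theta\sqrt G$. Using $b_\nu\le D_*$ and the last claim of Lemma~\ref{lem:H}, we get
\[
\mathcal I\le5\theta\sqrt G\,\big(2\sqrt A+\sqrt{\gamma W}\big)\le\theta\sqrt{125\,GU}\le\tfrac1{16}U+500\theta^2G .
\]

In both cases, averaging \eqref{eq:path} gives
\[
\E_\tau W_{\tau+1}\le W-\tfrac38\epsilon U+1000\epsilon\theta^2G+6\epsilon^2(4G+10\theta A).
\]
It remains to note that $60\epsilon\theta A\le U/8$.
\end{proof}

The second lemma controls the excursions of $W$ to values of order $\beta$. As before, $q=1-\epsilon\gamma/8$.

\begin{lemma}\label{lem:Y}
$\E_\tau Y_{\tau+1}^2\le qY^2-\frac\epsilon6AY+\epsilon^2\beta(A+G)$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz and Lemma~\ref{lem:H},
\begin{align*}
-2\langle e,z_\nu\rangle&\le2\sqrt{a_\nu b_\nu}+2\sqrt{GA}+2\sqrt{\ell H^2\cdot\gamma W}\\
&\le\frac{a_\nu}4+4b_\nu+\frac A{100}+100G+\frac{\gamma W}4+4\ell H^2 .
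\end{align*}
Here $4\ell H^2\le\eta(20A+80\theta G)\le A/100+G$. Put
\[
q_1=1-\frac{\epsilon\gamma}4\in[\tfrac34,q],\qquad \xi=\Big(\frac A{50}-\frac{a_\nu}4\Big)+(10b_\nu-30G).
\]
Then \eqref{eq:path} gives $W_{\tau+1}\le q_1W+\epsilon\xi+137\epsilon G$. Since $137G\le\gamma\beta/32$, it follows that $W_{\tau+1}-\beta/8\le q_1(W-\beta/8)+\epsilon\xi$. Hence $Y_{\tau+1}^2\le(q_1Y+\epsilon\xi)^2$.

Lemma~\ref{lem:H} gives $\E_p\xi\le(\frac1{50}-\frac14+100\theta)A\le-A/5$. Each bracket in $\xi$ is a difference of nonnegative terms, so
\begin{align*}
\E_p\xi^2&\le2\Big(\frac1{2500}+\frac1{16}\Big)AW+200D_*B+1800G^2\\
&\le0.13\,AW+D_*(2400G+2000\theta A)\le0.13\,AY+\beta(A+G).
\end{align*}
The last step uses $W\le Y+\beta/8$ and $D_*\le\eta\beta$. Therefore
\[
\E_\tau Y_{\tau+1}^2\le qY^2-(0.3-0.13)\epsilon AY+\epsilon^2\beta(A+G).\qedhere
\]
\end{proof}

Fix $T$ and let $w_\tau=\epsilon q^{T-1-\tau}$ for $0\le\tau<T$. All sums over $\tau$ below are restricted to this range. Note that $\sum_\tau w_\tau\le8/\gamma$, so $\sum_\tau w_\tau G\le8\ell$.

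\begin{lemma}\label{lem:sums}
For $0\le s<T$,
\begin{align}
\E_s\sum_{\tau\ge s}w_\tau U_\tau&\le8q^{T-s}W_s+64\Lambda.\label{eq:S0}
\end{align}
Moreover,
\begin{align}
\sum_\tau w_\tau\E U_\tau&\le C\ell(\epsilon_T+\theta^2),\label{eq:S1}\\
\epsilon\sum_\tau w_\tau(\E A_\tau+G)&\le C\ell\epsilon_T,\label{eq:S2}\\
\sum_\tau w_\tau\E[A_\tau Y_\tau]&\le C\beta\ell\epsilon_T.\label{eq:S3}
\end{align}
\end{lemma}

\begin{proof}
Since $U\ge\gamma W$, Lemma~\ref{lem:W} implies $\E_\tau W_{\tau+1}\le qW_\tau-\frac\epsilon8U_\tau+\epsilon\gamma\Lambda$. Multiply by $q^{T-1-\tau}$ and telescope to get \eqref{eq:S0}.

Next, $W_0=\|\fl(\x)\|^2\le\ell/\gamma$. So both $q^TW_0$ and $q^TW_0^2/\beta$ are at most $\ell\epsilon_T$. The case $s=0$ of \eqref{eq:S0} now gives \eqref{eq:S1}. Then \eqref{eq:S2} follows from $A\le U$ and $\epsilon\le\min\{1,\epsilon_T\}$. Telescoping Lemma~\ref{lem:Y} in the same way gives
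\[
\frac16\sum_\tau w_\tau\E[A_\tau Y_\tau]\le q^TW_0^2+\beta\epsilon\sum_\tau w_\tau(\E A_\tau+G),
\]
which proves \eqref{eq:S3}.
\end{proof}

\subsection{Main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h_\tau=f_\tau-\fl$. By \eqref{eq:krr}, $Sr_\tau=\gamma\fl-Sh_\tau(\x)$. So \eqref{eq:alg} becomes
\[
h_{\tau+1}=Qh_\tau+\epsilon(S_{\nu_\tau}-S)r_\tau .
\]
Let $\bar p_\tau=\min\{p_\tau,4\pi\}$. We write $(S_{\nu_\tau}-S)r_\tau=\chi_\tau+u_\tau+v_\tau$, where
\begin{gather*}
\chi_\tau=S_{\nu_\tau}r_\tau-\E_\tau S_{\nu_\tau}r_\tau,\\
u_\tau=\sum_\nu(\bar p_\tau-\pi)(\nu)\,S_\nu r_\tau,\qquad v_\tau=\sum_\nu(p_\tau-\bar p_\tau)(\nu)\,S_\nu r_\tau .
\end{gather*}
Then
\[
h_T=Q^Th_0+\sum_\tau\epsilon Q^{T-1-\tau}(\chi_\tau+u_\tau+v_\tau).
\]
It suffices to bound the four contributions separately.

\emph{Initial error.} By Lemma~\ref{lem:prop}(a), $|Q^Th_0|^2\le q^T(W_0+\ell)\le\ell\epsilon_T$.

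\emph{Noise.} The $\chi_\tau$ are martingale differences, so cross terms vanish in expectation. Also, $\E_\tau D(\nu_\tau,r_\tau)\le2A_\tau+2B_\tau\le6(A_\tau+G)$. Bound each variance by the second moment, and apply Lemma~\ref{lem:prop}(c) and \eqref{eq:S2}:
\[
\E\Big|\sum_\tau\epsilon Q^{T-1-\tau}\chi_\tau\Big|^2\le9\kappa\epsilon\sum_\tau w_\tau\E D(\nu_\tau,r_\tau)\le C\kappa\ell\epsilon_T .
\]

\emph{Moderate changes of the tree law.} We have $(\bar p-\pi)^2/\pi\le9(\sqrt p-\sqrt\pi)^2$ and $D(\nu,r_\tau)\le2(W+D_*)$. By \eqref{eq:split} and Lemma~\ref{lem:H},
\[
\|u_\tau\|_\cH^2\le18H^2(W+D_*)\le18\Big(\frac{5AY}{\beta}+U+20\theta^2G\Big).
\]
The last step uses $5(W+D_*)\le5Y+\beta$ and $20\theta G/\beta\le\gamma$. Lemma~\ref{lem:prop}(b), \eqref{eq:S1}, and \eqref{eq:S3} now give
\[
\E\Big|\sum_\tau\epsilon Q^{T-1-\tau}u_\tau\Big|^2\le\sum_\tau w_\tau\E\|u_\tau\|_\cH^2\le C\ell(\epsilon_T+\theta^2).
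\]

\emph{Strongly favored trees.} Suppose that $p(\nu)>4\pi(\nu)$. Then $D(\nu,r_\tau)>\beta$ by Lemma~\ref{lem:tree}. Since $4b_\nu<\beta$, this forces $\beta<D(\nu,r_\tau)\le4a_\nu$. Hence $W>\beta/4$ and $\|P_\nu r_\tau\|\le4a_\nu/\sqrt\beta$. By Lemma~\ref{lem:prop}(c),
\[
\Big|\sum_\tau\epsilon Q^{T-1-\tau}v_\tau\Big|\le12\sqrt{\kappa/\beta}\,\sum_\tau\Xi_\tau,\qquad\text{where }\ \Xi_\tau=w_\tau A_\tau\mathbf 1\{W_\tau>\beta/4\}.
\]
We bound the second moment by the classical energy argument for increasing processes \citep{garsia}. On the event $\{W_s>\beta/4\}$ we have $64\Lambda\le W_s\le2Y_s$. Since $\Xi_s$ is determined by $\nu_0,\dots,\nu_{s-1}$, \eqref{eq:S0} and \eqref{eq:S3} give
\begin{align*}
\E\Big(\sum_\tau\Xi_\tau\Big)^2&\le2\sum_s\E\Big[\Xi_s\,\E_s\sum_{\tau\ge s}\Xi_\tau\Big]\le2\sum_s\E\big[\Xi_s(8W_s+64\Lambda)\big]\\
&\le36\sum_sw_s\E[A_sY_s]\le C\beta\ell\epsilon_T .
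\end{align*}
So the last contribution is at most $C\kappa\ell\epsilon_T$, and \eqref{eq:main} follows. The bound on $V$ is the case of Lemma~\ref{lem:adm}(b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
The recursion $r_{\tau+1}=(I-\epsilon M_{\nu_\tau})r_\tau+\epsilon\gamma\y$ gives $\|r_\tau\|\le\|\y\|$ by induction. By \eqref{eq:krr}, $\|r_*\|\le\|\y\|$ and $W_0\le\|\y\|^2$. In particular, $W_\tau\le4\|\y\|^2$.

The range of $K$ contains the range of every $P_\nu$, so it contains $e$. Lemma~\ref{lem:H} then gives
\[
\mu W\le\E_\pi a_\nu\le2A+2H^2W\le(2+10W/\beta)\,U .
\]
Thus $U\ge\omega W$. Substitute this into Lemma~\ref{lem:W} and iterate.
\end{proof}

\section{Gaussian process inference}\label{app:gp}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Let $\Gamma_\nu$ be the Gram matrix of $k_\nu$ on the $N+J$ points $(\x,\x')$, and let $\Gamma=\E_\pi\Gamma_\nu+\lambda I$. The matrix $\Gamma_\nu$ is block diagonal, with one block per leaf. The block of leaf $j$ has norm at most $N(N_\nu^{(j)}+J)/\max\{N_\nu^{(j)},1\}\le N(J+1)$. So $F_\nu=\Gamma^{-1/2}\Gamma_\nu\Gamma^{-1/2}$ satisfies
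\[
0\preceq F_\nu\preceq\frac{J+1}{\gamma}I,\qquad \E_\pi\tr F_\nu\le N+J .
\]

Given the $T_0$ tree structures, $\sigma^{-1}\Gamma^{-1/2}(g,g')$ has law $\mathcal N(0,I+F)$, where $F$ is the average of $T_0$ independent copies of $F_\nu-\E_\pi F_\nu$. In the Frobenius norm,
\[
\E\|F\|_{\rm F}^2\le\frac{\E_\pi\tr F_\nu^2}{T_0}\le\frac{(N+J)(J+1)}{\gamma T_0}.
\]
If $\|F\|_{\rm F}\le\frac12$, the inequality $t-\log(1+t)\le t^2$ for $t\ge-\frac12$ gives $\KL\big(\mathcal N(0,I+F)\,\|\,\mathcal N(0,I)\big)\le\frac12\|F\|_{\rm F}^2$. By Pinsker's inequality, the total variation distance is then at most $\frac12\|F\|_{\rm F}$. Otherwise it is at most $1\le2\|F\|_{\rm F}$. Averaging over the tree structures proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
The output $\widehat\y'$ is a randomized function of $(g,g')$. The distance $\dist$ is a metric on laws and is dominated by total variation. So, at a cost of $\Delta_0$, we may assume that $(g,g')$ is exactly Gaussian.

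Let $\widehat f$ be the KRR solution for the labels $\y-g$. Let $\widehat\ell$ and $\widehat D$ be its penalty and its largest residual score. The vector
\[
\y'=g'+\widehat f(\x')=\fl(\x')+g'-\E[g'|g]
\]
has the law \eqref{eq:predictive}. For this coupling and the seminorm of Lemma~\ref{lem:adm}(c),
\begin{equation}\label{eq:coupling}
\|\Sigma^{-1/2}(\widehat\y'-\y')\|_2=\frac{\sqrt N}{\delta}\,|f_T-\widehat f| .
\end{equation}

Write $g=\sigma\sqrt N(K+\gamma I)^{1/2}Z$ with $Z\sim\mathcal N(0,I_N)$. By \eqref{eq:krr}, the residual of $\widehat f$ is $r_*-\delta\Psi Z$, where $\Psi=\big(\gamma(K+\gamma I)^{-1}\big)^{1/2}\preceq I$. Hence
\[
\widehat\ell^{\,1/2}\le\ell^{1/2}+\delta\|K^{1/2}(K+\gamma I)^{-1/2}Z\|,\qquad \widehat D^{1/2}\le D_*^{1/2}+\delta\max_\nu\|P_\nu\Psi Z\| .
\]
Each norm on the right is an $N^{-1/2}$-Lipschitz function of $Z$ for the Euclidean metric. Their mean squares are at most $N_{\rm eff}/N$ and $2^m/N$, respectively.

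A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$ \citep[Theorem 5.6]{blm}. With a union bound over $\cV$, it follows that with probability at least $1-2e^{-s^2/2}$,
\begin{equation}\label{eq:tails}
\widehat\ell^{\,1/2}\le2\ell_+^{1/2}+\frac{\delta s}{\sqrt N},\qquad \widehat D^{1/2}\le2D_+^{1/2}+\frac{\delta s}{\sqrt N}.
\end{equation}
Both $\ell_+$ and $D_+$ are at least $\delta^2/N$. Integrating the tails gives $\E\widehat\ell\le C\ell_+$ and $\E\widehat D^2\le CD_+^2$.

Take $s=\sqrt{N\beta}/(200\delta)$ in \eqref{eq:tails}. It shows that \eqref{eq:hyp} fails for the labels $\y-g$ with probability at most
\[
\frac{C\delta^2}{N\beta}\le C\,\frac{\sqrt{N\ell_+}}{\delta}\cdot\frac{D_+}{\beta}.
\]
On that event we bound the truncated distance by $1$. On its complement, Theorem~\ref{thm:main} with $\kappa=J$ bounds the conditional mean of \eqref{eq:coupling} by
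\[
C\,\frac{\sqrt N}{\delta}\,\widehat\ell^{\,1/2}\Big(\sqrt{J\epsilon_T}+\frac{\widehat D}{\beta}\Big).
\]
Cauchy--Schwarz proves the first statement.

In the second statement, $\y-g$ has the law of $\sqrt2\,g$. So \eqref{eq:tails} holds jointly over $\y$ and $g$ after setting $\ell=D_*=0$ and replacing $\delta$ by $\sqrt2\,\delta$, including in $\ell_+$ and $D_+$. Make the same replacement in the choice of $s$. The rest of the proof is unchanged.
\end{proof}

\section{Proofs for the examples}\label{app:examples}

\subsection{Repeated features}

Every feature splits the sample in half, so $\cK(x,x')=1+\frac1d\sum_ix^{(i)}x'^{(i)}$. Hence $\|\sum_it_ix^{(i)}\|_\cH^2=d\sum_it_i^2$, and $Kv_j=\mu v_j$ for $j\ge1$. By \eqref{eq:krr}, $r_*=z_*\sum_{j\ge1}v_j$ with $z_*=\gamma R/(\gamma+\mu)$. This proves \eqref{eq:family}. In particular,
\[
\ell\le L\mu R^2/\gamma,\qquad D_*\le R^2 .
\]

By induction, $r_\tau=\sum_{j\ge1}z_{\tau,j}v_j$ with $z_{\tau,j}\in[0,R]$, and $f_\tau=\sum_it_{\tau,i}x^{(i)}$. Indeed, a split on a copy $i$ of $v_j$ with $j\ge1$ has score $z_{\tau,j}^2$ and fitted tree $z_{\tau,j}x^{(i)}$. A split on a copy of $v_0$ has score $0$ and fitted tree $0$. Let $I_{\tau,j}$ indicate that step $\tau$ uses a copy of $v_j$, and let $p_{\tau,j}=\E_\tau I_{\tau,j}$. Then $z_{0,j}=R$ and
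\begin{equation}\label{eq:z}
z_{\tau+1,j}=(1-\epsilon\gamma-\epsilon I_{\tau,j})z_{\tau,j}+\epsilon\gamma R,\qquad p_{\tau,j}=\frac{\mu\, e^{z_{\tau,j}^2/\beta}}{1+\mu\sum_{l=1}^L\big(e^{z_{\tau,l}^2/\beta}-1\big)}.
\end{equation}

Let $t_{*,i}$ be the coefficients of $\fl$. Over the $k$ copies of $v_j$, the differences $t_{T,i}-t_{*,i}$ sum to $z_*-z_{T,j}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:Vlow}
2V(f_T,\lambda)\ge\gamma d\sum_i(t_{T,i}-t_{*,i})^2\ge\frac\gamma\mu\sum_{j=1}^L(z_{T,j}-z_*)^2=\frac\gamma\mu\|f_T(\x)-\fl(\x)\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $j\ge1$ and drop it from the notation. Let $\vartheta=R^2/\beta\le1$. The denominator in \eqref{eq:z} lies in $[1,1+\vartheta/10]$, so
\begin{equation}\label{eq:pbounds}
0.8\mu\le\mu\big(1+z_\tau^2/\beta-\vartheta/5\big)\le p_\tau\le\mu(1+2\vartheta)\le3\mu\le0.15 .
\end{equation}
The mean $\bar z_\tau=\E z_\tau$ satisfies
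\begin{equation}\label{eq:mean}
R-\bar z_{\tau+1}=(1-\epsilon\gamma)(R-\bar z_\tau)+\epsilon\,\E[p_\tau z_\tau].
\end{equation}
Hence $R-\bar z_\tau\le3\mu R\min\{\epsilon\tau,1/\gamma\}$. In particular, $\bar z_\tau\ge0.7R$.

\emph{Transient.} If $T\le1/(6\epsilon\gamma)$, then
\[
\bar z_T-z_*\ge\frac{\mu R}{\gamma+\mu}-\frac{\mu R}{2\gamma}\ge\frac{0.4\mu R}{\gamma}.
\]
Jensen's inequality and \eqref{eq:Vlow} give (c).

\emph{Bias.} By \eqref{eq:pbounds} and $\E z_\tau^3\ge\bar z_\tau^3\ge0.49R^2\bar z_\tau$, we have $\E[p_\tau z_\tau]\ge\mu'\bar z_\tau$ with $\mu'=\mu(1+\vartheta/4)$. Since $\epsilon(\gamma+\mu')\le1$, \eqref{eq:mean} gives $\limsup_T\bar z_T\le\gamma R/(\gamma+\mu')$. Therefore
\[
\Delta:=\liminf_{T\to\infty}\big(\E(z_T-z_*)^2\big)^{1/2}\ge\frac{\gamma R}{\gamma+\mu}-\frac{\gamma R}{\gamma+\mu'}\ge\frac{\mu\vartheta R}{5\gamma}.
\]
So $L\Delta^2\ge\frac{\mu}{25\gamma}\,\ell D_*^2/\beta^2$. With \eqref{eq:Vlow}, this gives the terms containing $\beta$ in (a) and (b).

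\emph{Variance on the training set.} Rewrite \eqref{eq:z} as
\[
z_{\tau+1}-z_*=\big(1-\epsilon(\gamma+\mu)\big)(z_\tau-z_*)-\epsilon(p_\tau-\mu)z_\tau-\epsilon(I_\tau-p_\tau)z_\tau
\]
and unroll the recursion. The initial term tends to zero. By \eqref{eq:pbounds}, the middle terms contribute at most $2\mu\vartheta R/\gamma\le10\Delta$ in absolute value. The last terms are martingale differences. The second moment of their contribution has lower limit at least
\[
\frac{\epsilon^2\cdot0.8\mu\cdot0.85\cdot0.49R^2}{2\epsilon(\gamma+\mu)}\ge\frac{\epsilon\mu R^2}{9\gamma}.
\]
By the triangle inequality, $11\Delta\ge\frac13R\sqrt{\epsilon\mu/\gamma}$. So $L\Delta^2\ge c\,\epsilon\ell$, which completes (b).

\emph{Variance in the RKHS.} Condition on all the indicators $I_{\tau,j}$. They determine the residuals. The copies used at different steps are then independent and uniform within their groups. So the conditional variances of the $t_{T,i}$ sum to
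\[
\Big(1-\frac1k\Big)\epsilon^2\sum_{j=1}^L\sum_{\tau<T}(1-\epsilon\gamma)^{2(T-1-\tau)}I_{\tau,j}z_{\tau,j}^2 .
\]
The expectation of this sum has lower limit at least $\frac12\epsilon^2L\cdot0.8\mu\cdot0.49R^2/(2\epsilon\gamma)\ge0.09\,\epsilon\ell$. The first inequality in \eqref{eq:Vlow} gives $\liminf_T\E V(f_T,\lambda)\ge c\gamma d\,\epsilon\ell$. Since $\gamma d\ge10k\ge1$, this completes (a).
\end{proof}

\subsection{Small random strength}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
\emph{First sequence.} Use repeated features with $N=4$, $L=k=R=\gamma=1$, $d\ge20$, and $\beta=1/(4\log d)$. Then $\ell\le1/d$ and $D_*\le1$. So $\ell/\beta\to0$ as $d\to\infty$, and $D_*/\beta\le4\log d$.

By \eqref{eq:z}, $p_\tau\ge\frac12$ whenever $z_\tau\ge\frac12$. Hence $p_\tau z_\tau\ge z_\tau-\frac12$ always. Now \eqref{eq:mean} gives $\liminf_T(1-\bar z_T)\ge\frac14$, while $1-z_*\le\frac1{20}$. By \eqref{eq:Vlow}, $\liminf_T\E V(f_T,\lambda)\ge d/50$. The right side of \eqref{eq:main} with $\kappa=1+d$ has a limit as $T\to\infty$ that is bounded in $d$.

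\emph{Second sequence.} Let $N$ be a large multiple of $4$. Choose $v_1,v_2\in\{-1,1\}^N$ so that each pair of signs occurs $N/4$ times, and let $\y$ be their coordinatewise product. Take $3N$ binary features: $N$ copies of $v_1$, $N$ copies of $v_2$, and the indicator of each training point. Let $n=1$, $m=2$, $\gamma=6/N$, and $\beta=1/(4N\log N)$.

Consider the permutations of the sample that send $v_1$ to $\pm v_1$ and $v_2$ to $\pm v_2$. They act transitively, preserve the family of candidate partitions, and send $\y$ to $\pm\y$. The maps $K$ and $\Phi(r)=\sum_\nu p(\nu|r)P_\nu r$ are odd and commute with these permutations. So the coordinatewise product of $\y$ with $K\y$, or with $\Phi(z\y)$, is invariant and therefore constant. Thus
\[
K\y=\mu_\pi\y,\qquad \Phi(z\y)=\mu(z)\,z\y,
\]
where $\mu_\pi=\E_\pi D(\nu,\y)$ and $\mu(z)=\E_{p(\cdot|z\y)}D(\nu,\y)$.

A uniform tree contains copies of both $v_1$ and $v_2$ with probability at least $2/9$, so $\mu_\pi\ge2/9$. Hence $\|r_*\|\le27/N$, $\ell\le27/N$, and $D_*\le(27/N)^2$. In particular, $D_*/\beta\to0$ and $\ell/\beta=O(\log N)$.

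Now let the residual be $z\y$ with $z\ge\frac12$. As a first split, a copy of $v_1$ or $v_2$ has score $0$, and an indicator has score at least $z^2/N$. So the first split is an indicator except with probability at most $2e^{-z^2/(N\beta)}\le2/N$. Any tree containing an indicator has
\[
D(\nu,\y)\le\frac1N\max\Big\{1+\frac1{N/2-1},\ 2+\frac4{N-2}\Big\}\le\frac3N .
\]
Hence $\mu(z)\le5/N<\gamma$. The solution of $\dot r=\gamma(\y-r)-\Phi(r)$ with $r(0)=\y$ is $z(t)\y$, where $\dot z=\gamma(1-z)-\mu(z)z$. The right side is positive at $z=\frac12$, so $z(t)>\frac12$ for all $t$.

The residuals $r_\tau$ form the Euler scheme for this equation, perturbed by martingale differences of norm at most $2\epsilon$. They stay in the unit ball, where the smooth map $\Phi$ is Lipschitz. For fixed $N$ and $t$, the inequalities of Doob and Gronwall give $\E\|r_{\lfloor t/\epsilon\rfloor}-r(t)\|^2\to0$ as $\epsilon\to0$. So, for every $t$,
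\[
\lim_{\epsilon\to0}\E\|f_{\lfloor t/\epsilon\rfloor}(\x)-\fl(\x)\|^2\ge\Big(\frac12-\frac{27}N\Big)^2 .
\]
If we let $\epsilon\to0$ and then $t\to\infty$, the right side of \eqref{eq:main} with $\kappa=1$ tends to $C\ell D_*^2/\beta^2=o(1/N)$. So \eqref{eq:main} fails for large $N$.
\end{proof}

\end{document}
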